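# A short proof of the Liu–Ng–Yang error bound in vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu, Ng and Yang obtained a global error bound for the weakly efficient solutions of a problem with a continuous linear vector objective, a solid ordering cone and a closed convex feasible set in a Banach space. They assumed the weak domination property and a uniform angle condition on the normal cones at boundary points that are not weakly efficient. We give a short proof that uses only the separation theorem and Cantor's intersection theorem. It needs the angle condition but not the weak domination property, and it gives the best constant depending on the angle alone. When solutions exist, the weak domination property follows from the error bound.

**Keywords** Error bound · Merit function · Weakly efficient solution · Weak domination property · Bishop–Phelps argument

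**Mathematics Subject Classification** 90C29 · 90C31 · 90C48

## 1 Introduction

This note concerns the problem

$$
\begin{array}{l}\min_C\ F(x)\\ \text{s.t. } x\in A.\end{array}\tag{1.1}
$$

Here $X$ and $Y$ are real Banach spaces, $F:X\to Y$ is linear and continuous, and $A\subset X$ is nonempty, closed and convex. The closed convex cone $C\subset Y$ satisfies $F(X)\cap\operatorname{int}C\ne\emptyset$. These assumptions, which are those of Liu, Ng and Yang [8], are in force throughout. Put

$$
E:=\{x\in A: F(x)\notin F(A)+\operatorname{int}C\},\qquad C_X:=F^{-1}(C),\qquad \widehat A:=X\setminus(A+\operatorname{int}C_X).
$$

The elements of $E$ are the weakly efficient solutions of (1.1). The distance function $d_{\widehat A}$ is a merit function: its zeros in $A$ are exactly the points of $E$. When $E\neq\emptyset$, it is said to have an *error bound* on $A$ if $d_E\le\tau d_{\widehat A}$ on $A$ for some $\tau>0$. Such a bound passes to every merit function that is regular in the sense of [8], that is, bounded on $A$ between two positive multiples of $d_{\widehat A}$.

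The main theorem of [8], Theorem 5 there, gives an error bound when $E\ne\emptyset$ and two further conditions hold. One is the weak domination property (WDP) of $F(A)$. The other is the angle condition (3.1) below. The proof has three stages.

1. The WDP is used to reduce the claim to a scalar estimate for functionals on the boundary of the dual cone of $C_X$ [8, Proposition 5].
2. That estimate is proved on the boundary of $A$ by a quoted descent lemma [8, Lemma 3]. Its hypothesis is checked by weak\* separation, approximation of a tangent direction, and following a ray back to the boundary.
3. A second ray argument extends the estimate to the interior of $A$.

Among later works, Tanabe, Fukuda and Yamashita [11] study related merit functions for nonlinear objectives in finite dimensions. Han [6] gives equivalent forms of the error bound for (1.1) and a sufficient condition on the directional derivatives of a merit function, and treats general functions in [7]. The angle condition is not among the criteria announced in these papers, and the only earlier proof of the theorem known to us is the original one.

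Our proof runs as follows. A point $z\in\widehat A$ gives, by separation, a positive functional that is bounded below on $A$ by its value at $z$. Starting from $x\in A$, we decrease this functional until its negative is close to a normal of $A$. The angle condition then forces the point reached to lie in $E$, and the distance travelled is controlled by $\|x-z\|$. It does not matter where the functional lies in the dual cone, so the first stage and the WDP are not needed. The descent takes place in all of $A$, so tangent cones, both ray arguments and the separate treatment of interior points also disappear.

The tools are old. The descent is that of Bishop and Phelps [2], later developed by Brøndsted and Rockafellar [3] and Ekeland [5]. Deriving error bounds from such principles is standard (cf. [1,7,12]), and the idea of working with one positive functional at a time is already in [8]. Our contribution is the direct route from these ideas to the theorem.

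The whole proof, including the descent, consists of Lemma 1 and Theorem 1. Section 4 shows that the error bound implies the WDP and recovers the polyhedral results of [8].

## 2 Notations and preliminary results

For a subset $D$ of a normed space, $\operatorname{bd}(D)$ is its boundary and $S(D)$ is the set of its elements of norm one. We write $d_D=d(\cdot,D)$ for the distance to $D$, with $d_\emptyset=+\infty$. The dual cone of $C_X$ and the normal cone of $A$ at $u\in A$ are

$$
\begin{aligned}
C_X^+&:=\{x^*\in X^*:\langle x^*,c\rangle\ge0\ \ \forall c\in C_X\},\\
N_A(u)&:=\{n^*\in X^*:\langle n^*,a-u\rangle\le0\ \ \forall a\in A\}.
\end{aligned}
$$

We have $\operatorname{int}C_X=F^{-1}(\operatorname{int}C)\neq\emptyset$. The inclusion "$\supset$" holds by continuity. Conversely, let $c\in\operatorname{int}C_X$ and $F(h)\in\operatorname{int}C$. Then $c-th\in C_X$ for some $t>0$, so $F(c)\in C+tF(h)\subset\operatorname{int}C$. It follows that $E=A\cap\widehat A$.

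We use the separation theorem in the following form [9, Theorem 3.4(a)]: *if $U$ and $V$ are disjoint nonempty convex subsets of a normed space and $U$ is open, then there are a continuous linear functional $L$ and a number $\alpha$ such that $L>\alpha$ on $U$ and $L\le\alpha$ on $V$.*

The next lemma and its proof are classical (cf. [2,3,5]). We give the proof so that no variational principle has to be quoted.

**Lemma 1** *Let $x^*\in X^*$ be bounded below on $A$, and let $x\in A$ and $\sigma>0$. Then there exist $u\in A$ and $n^*\in N_A(u)$ such that*

$$
\sigma\|x-u\|\le\langle x^*,x-u\rangle\qquad\text{and}\qquad\|x^*+n^*\|\le\sigma.\tag{2.1}
$$

*Proof* For $v\in A$ let

$$
D(v):=\{a\in A:\sigma\|v-a\|\le\langle x^*,v-a\rangle\}.
$$

This set is closed and contains $v$. By the triangle inequality, $D(w)\subset D(v)$ whenever $w\in D(v)$. Put $u_0:=x$, and for $k\ge1$ choose $u_k\in D(u_{k-1})$ at which $x^*$ is within $1/k$ of its infimum over $D(u_{k-1})$. Then $\sigma\|u_k-a\|\le1/k$ for all $a\in D(u_k)$. By Cantor's intersection theorem, the nested sets $D(u_k)$ have exactly one common point $u$. Hence $u\in D(x)$, which is the first inequality in (2.1), and $D(u)=\{u\}$.

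Because $D(u)=\{u\}$, the convex sets

$$
U:=\{(h,t):t>\sigma\|h\|\},\qquad V:=\{(a-u,\langle x^*,u-a\rangle):a\in A\}
$$

are disjoint in $X\times\mathbb R$. Separate them by $L$ and $\alpha$ as above. The origin lies in $V$ and in the closure of $U$, so $\alpha=0$. Since $(0,1)\in U$, we can scale $L$ so that $L(h,t)=\langle w^*,h\rangle+t$ with $w^*\in X^*$. Now $L>0$ on $U$ gives $\|w^*\|\le\sigma$, and $L\le0$ on $V$ gives $n^*:=w^*-x^*\in N_A(u)$. □

## 3 Error bounds

The following theorem contains [8, Theorem 5]. Condition (3.1) is condition (6.8) of that paper, and the WDP is not assumed.

**Theorem 1** *Let $0<\gamma\le1$ and suppose that*

$$
d(-x^*,N_A(u))\ge\gamma\qquad\forall x^*\in S(C_X^+),\ \ \forall u\in\operatorname{bd}(A)\setminus E.\tag{3.1}
$$

*Then*

$$
\gamma\, d_E(x)\le d_{\widehat A}(x)\qquad\forall x\in A.\tag{3.2}
$$

*In particular, if $E\neq\emptyset$, then $d_{\widehat A}$ has an error bound on $A$ with constant $1/\gamma$.*

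*Proof* There is nothing to prove if $\widehat A=\emptyset$. Fix $x\in A$, $z\in\widehat A$ and $\sigma\in(0,\gamma)$. Separating $z$ from the open convex set $A+\operatorname{int}C_X$, we get $x^*$ of norm one with

$$
\langle x^*,z\rangle<\langle x^*,a+tc\rangle\qquad\forall a\in A,\ c\in\operatorname{int}C_X,\ t>0.
$$

Letting $t\to\infty$ shows that $x^*\ge0$ on $\operatorname{int}C_X$, and hence on its closure $C_X$. Letting $t\to0$ shows that $x^*\ge\langle x^*,z\rangle$ on $A$.

Take $u$ and $n^*$ from Lemma 1. Since $\|x^*+n^*\|\le\sigma<1$, the normal $n^*$ is nonzero, so $u\in\operatorname{bd}(A)$. Since $\sigma<\gamma$, condition (3.1) forces $u\in E$. Therefore

$$
\sigma\, d_E(x)\le\sigma\|x-u\|\le\langle x^*,x-u\rangle\le\langle x^*,x-z\rangle\le\|x-z\|.
$$

Let $\sigma\to\gamma$ and take the infimum over $z\in\widehat A$. □

The next two examples show that the constant cannot be improved and that completeness cannot be dropped.

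*Example 1* Let $X$ be the Euclidean plane, $Y=\mathbb R$, $C=\mathbb R_+$ and $F(s,t)=t$. Given $\gamma\in(0,1]$, let $A=\mathbb R_+v$ with $v=(\sqrt{1-\gamma^2},\gamma)$. Then $E=\{0\}$, $\widehat A=\{(s,t):t\le0\}$ and $S(C_X^+)=\{(0,1)\}$. For $\lambda>0$ we have $N_A(\lambda v)=v^\perp$, whose distance from $(0,-1)$ is $\gamma$. Thus (3.1) holds. Since $d_{\widehat A}(\lambda v)=\gamma\lambda=\gamma d_E(\lambda v)$, (3.2) is an equality.

*Example 2* In this example only, $X$ is not complete. (For the related fact that Ekeland's principle characterizes completeness, see [10].) Let $Z$ be an incomplete normed space, and let $p\notin Z$ be a point of its completion. For $z\in Z$ let $f(z)$ be the distance from $z$ to the segment $[0,p]$. The function $f$ is convex and continuous, and it vanishes only at $0$.

Take $X=Z\times\mathbb R$ with the maximum norm, $F(z,t)=t$, $C=\mathbb R_+$ and $A=\{(z,t):t\ge f(z)\}$. Then $E=\{0\}$, $\widehat A=\{(z,t):t\le0\}$ and $S(C_X^+)=\{F\}$. The set $F(A)=\mathbb R_+$ has a least element, so the WDP holds.

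Let $u=(z,t)\in A\setminus E$, so that $t>0$, and let $q\in[0,p]$ be nearest to $z$. Choose $z_k\in Z$ with $z_k\to q$, and put $a_k=(z_k,f(z_k))$. Then $\|u-a_k\|\to t$, and every $n^*\in N_A(u)$ satisfies

$$
\langle F+n^*,u-a_k\rangle\ge F(u-a_k)\to t.
$$

Hence (3.1) holds with $\gamma=1$. If instead $z_k\to p$, then $d_{\widehat A}(a_k)\to0$ while $d_E(a_k)\to\|p\|>0$. So there is no error bound.

The angle may also be measured from the normal cone, as in [8, Corollary 4].

**Corollary 1** *Let $\beta>0$, and suppose that $d(-n^*,C_X^+)\ge\beta$ for all $u\in\operatorname{bd}(A)\setminus E$ and $n^*\in S(N_A(u))$. Then (3.2) holds with $\gamma=\beta/(1+\beta)$.*

*Proof* For such $u$, let $n^*\in N_A(u)$, $x^*\in S(C_X^+)$ and $\rho:=\|x^*+n^*\|$. By homogeneity and the triangle inequality, $\rho\ge\beta\|n^*\|\ge\beta(1-\rho)$. Thus $\rho\ge\beta/(1+\beta)$, and Theorem 1 applies. □

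## 4 Weak domination property and polyhedra

The set $F(A)$ has the WDP if for each $x\in A\setminus E$ there is $e\in E$ with $F(x)-F(e)\in C$. This property, a hypothesis in [8, Theorem 5], is in fact implied by the conclusion of that theorem.

**Proposition 1** *If $E\ne\emptyset$ and $d_{\widehat A}$ has an error bound on $A$, then $F(A)$ has the WDP.*

*Proof* The set $\widehat A$ is nonempty and closed, and

$$
\widehat A-\operatorname{int}C_X\subset\widehat A.\tag{4.1}
$$

Let $x\in A\setminus E$ and $h\in\operatorname{int}C_X$. Given $z\in\widehat A$, we have $z-x+th\in\operatorname{int}C_X$ for large $t$, and then $x-th\in\widehat A$ by (4.1). Since $x\notin\widehat A$, there is a least $T>0$ with $x-Th\in\widehat A$.

Take $t_k\in(0,T)$ with $t_k\to T$, and write $x-t_kh=a_k+c_k$ with $a_k\in A$ and $c_k\in\operatorname{int}C_X$. By (4.1),

$$
a_k-(T-t_k)h=(x-Th)-c_k\in\widehat A,
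$$

so $d_{\widehat A}(a_k)\to0$. The error bound provides $e_k\in E$ with $a_k-e_k\to0$. In the identity

$$
x-e_k=c_k+(t_kh+a_k-e_k),
$$

the term in parentheses tends to $Th\in\operatorname{int}C_X$. Hence $x-e_k\in C_X$ for large $k$. □

We now recover [8, Theorem 2 and Corollary 5], the second of which extends a result of Deng and Yang [4]. The compactness argument below is the one used in [8]. The induction on the number of constraints, by which the WDP is established there, is no longer needed.

**Corollary 2** *Let $A$ be a polyhedron. Suppose that $E\ne\emptyset$, or that some nonzero element of $C_X^+$ is bounded below on $A$. Then $E\neq\emptyset$, $d_{\widehat A}$ has an error bound on $A$, and $F(A)$ has the WDP.*

*Proof* Write $A=\{x:\langle x_i^*,x\rangle\le b_i,\ 1\le i\le m\}$. By the Farkas lemma, $N_A(u)$ is the convex cone generated by those $x_i^*$ for which $\langle x_i^*,u\rangle=b_i$. So there are finitely many normal cones, each closed and finite dimensional, and

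$$
M:=\bigcup_{u\in A\setminus E}S(N_A(u))
$$

is compact.

Each $u\in A\setminus E$ can be written as $a+c$ with $a\in A$ and $c\in\operatorname{int}C_X$. Every nonzero $x^*\in C_X^+$ then satisfies $\langle -x^*,a-u\rangle=\langle x^*,c\rangle>0$, so $-x^*\notin N_A(u)$. Thus $M$ is disjoint from the closed set $-C_X^+$, and Corollary 1 gives (3.2) for some $\gamma>0$.

Either hypothesis implies $A+\operatorname{int}C_X\ne X$. The right side of (3.2) is therefore finite, so $E\ne\emptyset$ and (3.2) is an error bound. Proposition 1 gives the WDP. □

## 5 Conclusion

For problem (1.1) under the angle condition (3.1), the error bound of Liu, Ng and Yang follows from two separations and one nested sequence of closed sets. The resulting constant $1/\gamma$ is optimal in terms of $\gamma$, and completeness of $X$ cannot be omitted. The weak domination property plays no part in the proof, and it follows from the error bound whenever weakly efficient solutions exist.
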